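# Modelling with Few Discretization Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sampling protects sensitive variables by reporting each in one of $M$ intervals, with boundaries that vary across $S$ subsamples. This paper determines how large $S$ must be. In a linear model with $N$ respondents, the minimax mean squared error has order $1/N+(SM)^{-2}$ if the schemes are chosen in advance. It has order $1/N+(SM)^{-3}$ if they may depend on a pilot sample, and further adaptation does not help. For fixed $M$, root-$N$ estimation therefore takes $N^{1/2}$ schemes without a pilot and $N^{1/3}$ with one. The main result is that, up to logarithms, this cube-root law holds for all smooth models at once, in every dimension and for every distribution with bounded support. A single two-wave design of shifted intervals gives exactly unbiased moments. Asymptotically, it loses nothing relative to giving every respondent a separate random shift.

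## 1 Introduction

Surveys and statistical agencies often replace a sensitive value by the interval that contains it. The report is truthful and easy to explain, but regression parameters are then only partially identified.

Chan, Mátyás and Reguly (2024) propose *split sampling* as a remedy. For income, one group might be offered boundaries at \$200 and \$600, a second group \$250 and \$650, and so on. Their aim is a single release from which users can estimate models of their own choosing at the usual rate. The main design choice is the number $S$ of discretization schemes. Every additional scheme is another questionnaire, and it shrinks the groups of respondents whose records look alike. Their theory lets $S$ grow in proportion to the sample size $N$, whereas their application uses $S=10$ with $N=125{,}995$. They note that other discretizations may converge at other speeds.

We find the best possible speed over all designs and estimators. The minimax mean squared error of the regression slope is of order $1/N$ plus the following term (Propositions 2 and 3).

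| Schemes | Linear model | Best linear predictor |
|---|---|---|
| Fixed | $(SM)^{-2}$ | $(SM)^{-2}+(\log S)^2(SM^2)^{-2}$ |
| Randomized in advance | $(SM)^{-2}$ | between the two entries of the first row |
| Two or more waves | $(SM)^{-3}$ | between $S^{-3}\log S$ and $S^{-3}\log^{16}S$, for fixed $M$ |

The central result, Proposition 1, shows that the exponent in the last row needs neither a linear model nor a low dimension. We fit a synthetic population to a pilot sample and place some of the later boundaries at random distances from its members. With $P$ sensitive variables, $N^{1/3}(\log NP)^{O(d)}$ schemes then serve every smooth model involving $d$ of the variables. Linear regression needs only $d=2$. The distribution may have atoms or be singular, and two intervals per variable are enough.

The paper connects two literatures. One gives each observation its own random threshold, as in dithered quantization (Gray and Stockham, 1993; Chen, Ng and Wang, 2023), binary response designs (Lewbel, McFadden and Linton, 2011) and interval privacy (Ding and Ding, 2022). The other takes the intervals as given and studies the identified set (Manski and Tamer, 2002; Magnac and Maurin, 2008; Fankhauser and Peled, 2026). Between them, Tang, Banerjee and Kosorok (2012) let a univariate grid of thresholds grow with $N$. They also find a transition at $N^{1/3}$, but for a smooth distribution function at a point, which is estimated more slowly than root-$N$. Castiglioni, Lunghi and Marchesi (2026) learn a multivariate distribution function from threshold questions. They count answers, whereas we also count distinct questions.

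The closest mathematical work is in numerical integration. Novak (1992) proved that a monotone function of one variable can be integrated from $n$ exact values with error $n^{-3/2}$, and that both adaptation and randomization are needed to beat $n^{-1}$. The first column of the table rests on his idea. For monotone functions of $d$ variables the rate deteriorates to $n^{-1/2-1/d}$ (Papageorgiou, 1993). Scrambled nets attain $n^{-3/2}$ up to logarithms in every dimension, but for smooth integrands (Owen, 1997). Recent methods for rough integrands (Bansal and Jiang, 2025; Ezeunala, Jha and Jiang, 2026) are nonadaptive, so Novak's $n^{-1}$ barrier applies to them. We obtain the exponent $3/2$ for all multivariate distribution functions, from noisy values, and for all low-dimensional margins simultaneously. The proofs borrow sparse grids from Smolyak (1963) and difference estimation from Cassel, Särndal and Wretman (1976). The lower bounds use the random signs of Bakhvalov (1959) and the Riesz product of Halász (1981).

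Section 2 states the problem. Section 3 constructs the two-wave design. Section 4 derives the minimax rates for regression, including the lower bounds. Section 5 treats nonlinear models and many variables, and Section 6 concludes.

## 2 The Discretization Problem

**Assumption 1.** The respondents are $N$ independent draws of $Z=(Z_1,\dots,Z_P)$ from an unknown probability measure $\mu$ on $[0,1)^P$.

Let $M\ge2$, $K=M-1$ and $\Delta=1/K$. A *scheme* places at most $K$ cutpoints on each variable, with intervals closed on the left. Each respondent receives one scheme and reports the cell that contains $Z$.

A *design* assigns the schemes and never uses more than $S$ distinct ones. It may use a random seed that is independent of the data and known to the analyst. We distinguish four nested classes.

- In a *fixed* design the assignment is deterministic.
- In a *one-wave* design it depends only on the seed.
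- In a *two-wave* design it may also depend on the answers of an initial group.
- In a *sequential* design each scheme may depend on the seed and on all earlier answers.

Respondents who are not needed can be given a scheme already in use and then ignored.

### 2.1 Data privacy

A released record consists of a scheme and a cell, so there are at most $SM^P$ distinct records. Hence at most $kSM^P$ respondents have a record shared by fewer than $k$ people. Conversely, if every record is shared by at least $k$ people, as in $k$-anonymity (Sweeney, 2002), then $S\le N/k$. For fixed $M$ and $P$, the ratio $N/S$ thus measures the size of the group in which a respondent is hidden.

*Remark 1*: Truthful reporting matters here. If respondents round their values at random, one scheme already gives unbiased means, but a report is then no longer the interval containing the value.

### 2.2 The parameter of interest

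For regression, let $P\ge2$, write $Z=(Y,X)$ and put
$$\beta(\mu)=\operatorname{Var}(X)^{-1}\operatorname{Cov}(X,Y).$$
Fix $\lambda\in(0,1/16]$. Let $\mathcal P$ contain all $\mu$ for which the eigenvalues of $\operatorname{Var}(X)$ are at least $\lambda$. Let $\mathcal L\subset\mathcal P$ contain those satisfying the linear model $\mathbb E[Y|X]=\alpha+X'\beta$. For either class $\mathcal Q$, the minimax risk is
$$\mathcal R(\mathcal Q)=\inf_{\text{design},\ \hat\beta}\ \sup_{\mu\in\mathcal Q}\ \mathbb E\|\hat\beta-\beta(\mu)\|^2 .$$
The subscripts fix, one, two and seq indicate the class of designs.

## 3 Split Sampling in Two Waves

Consider first one variable and $M=2$. A scheme with cutpoint $t$ estimates $\Pr(Z\ge t)$, and the integral of this function is $\mathbb EZ$. Divide $[0,1)$ into $n$ equal strata and draw one cutpoint uniformly from each. If the strata have probabilities $w_i$, the randomness of the cutpoints contributes a variance of at most $n^{-2}\sum_i w_i^2$. This bound is $n^{-3}$ when the mass is spread evenly, and $n^{-2}$ when it is heaped in one stratum. A pilot can find the heavy strata, which can then be subdivided.

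In $d$ dimensions, a pilot on a regular grid locates mass only to within $n^{-1/d}$. We will instead use dyadic boxes of volume about $1/n$, of every shape.

Throughout this section, $1\le d\le P$ and $\ell=\log(eSP)$. Unless stated otherwise, constants $C$ depend only on $d$ and $M$.

### 3.1 The shifting method

The scheme with *shift* $u\in[0,1]^P$ gives variable $i$ the cutpoints $\Delta(k+u_i)$, $k=0,\dots,K-1$. These are the shifted intervals of Chan et al., with a separate shift for each variable. Write $Kz=A(z)+V(z)$ for the integer and fractional parts. Coordinate by coordinate, the answer is
$$J(z,u)=A(z)+\mathbf 1\{V(z)\ge u\}.\tag{1}$$

Fix a set $D$ of $d$ variables. For $u\in[0,1]^d$, let $p(u)=p^\mu(u)$ be the table of probabilities $\Pr(J(Z_D,u)=j)$, $j\in\{0,\dots,K\}^d$. A *score* is a bounded measurable function $\psi(j,u)$, which we also write as a vector $\psi(u)$. Define
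$$\theta(\psi)=\int\psi(u)'p(u)\,du,\qquad v(u)=\operatorname{Var}\psi(J(Z_D,u),u),\qquad\sigma^2(\psi)=\int v(u)\,du .$$

Our benchmark is the design with $S=N$ in which each respondent gets an independent uniform shift. There, the average score is unbiased for $\theta(\psi)$. By the law of total variance, its variance is at least $\sigma^2(\psi)/N$. Every smooth moment can be estimated in this way.

**Lemma 1.** *For $B\subset D$, let $\partial_B$ differentiate once in each variable of $B$. Suppose that all $\partial_Bg$ are continuous on $[0,1]^d$, and put*
$$\psi_g(j,u)=\sum_{B\subset D}\Delta^{|B|}\sum_{0\le k_i<j_i,\ i\in B}\partial_Bg\big(\Delta(k_B+u_B),0\big),$$
*where the variables outside $B$ are set to zero. Then $\theta(\psi_g)=\mathbb Eg(Z_D)$.*

*Proof.* We have $k_i<J(z_i,u_i)$ exactly when $\Delta(k_i+u_i)\le z_i$. Hence
$$\int\psi_g(J(z,u),u)\,du=\sum_B\int_{[0,z_B]}\partial_Bg(t_B,0)\,dt_B=g(z),$$
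by the fundamental theorem of calculus in each variable. ∎

### 3.2 Multivariate case

For $t\in[0,1)$ and an integer $a\ge0$, let $t^{(a)}=2^{-a}\lfloor2^at\rfloor$ and $I_a(t)=[t^{(a)},t^{(a)}+2^{-a})$. For a vector $a$ of nonnegative integers, let $|a|=\sum_i a_i$ and $R_a(u)=\prod_iI_{a_i}(u_i)$. The pilot uses the sparse grid
$$\Gamma_m=\bigcup_{|a|\le m+d}\ \prod_{i=1}^d\{0,2^{-a_i},2\cdot2^{-a_i},\dots,1\}.$$
One short list of shifts covers this grid for all sets $D$ together.

**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. For $1\le m\le\log_2S$, there is a list of at most $C_02^m\ell^{d+1}$ shifts, with coordinates in $2^{-m-d}\mathbb Z$, whose projection on every $D$ contains $\Gamma_m$.*

*Proof.* Draw all coordinates of all shifts independently. For each, choose a level $a$ uniformly from $\{0,\dots,m+d\}$, and then a uniform point of $\{0,2^{-a},\dots,1\}$. One shift projects on a given $D$ to a given point of $\Gamma_m$ with probability at least $\pi_0=(m+d+1)^{-d}2^{-m-2d}$. There are at most $P^d(2^{m+d}+1)^d\le e^{C\ell}$ pairs of a set and a point. With $\lfloor C\ell/\pi_0\rfloor+1$ shifts, the probability of missing some pair is below one. ∎

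The next lemma is the key step. If a known distribution $\nu$ matches $\mu$ on the sparse grid, then $\nu$ alone tells us where the two can still disagree.

**Lemma 3.** *Let $m\ge1$, and suppose that $\|p^\mu(u)-p^\nu(u)\|_1\le\delta$ for all $u\in\Gamma_m$. Then for every $u\in[0,1)^d$,*
$$\|p^\mu(u)-p^\nu(u)\|_1\le C\big(m^{d-1}\delta+w^\nu(u)\big),\qquad w^\nu(u)=\sum_{|a|=m}\nu\big(V(Z_D)\in R_a(u)\big).$$

*Proof.* Number the variables in $D$ from $1$ to $d$. Fix $u$, $j$ and $z$, and let $f_i(t)=\mathbf 1\{J(z_i,t)=j_i\}$. For $t\le t'$, equation (1) shows that $f_i(t)\ne f_i(t')$ only if $V(z_i)\in[t,t')$. Put
$$e_{i,0}=f_i(u_i^{(1)}),\qquad e_{i,a}=f_i(u_i^{(a+1)})-f_i(u_i^{(a)})\quad(a\ge1).$$
The intervals $[u_i^{(a)},u_i^{(a+1)})$ are disjoint, so for each $i$ at most two of the $e_{i,a}$ are nonzero. A nonzero $e_{i,a}$ requires $V(z_i)\in I_a(u_i)$. The intervals $[u_i^{(a)},u_i)$ decrease to the empty set, so $\sum_ae_{i,a}=f_i(u_i)$. Thus
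$$\mathbf 1\{J(z,u)=j\}=\sum_{a_1,\dots,a_d\ge0}\ \prod_{i=1}^de_{i,a_i},\tag{2}$$
with at most $2^d$ nonzero terms, each equal to $\pm1$.

Consider the terms with $|a|<m$. Fix $a'=(a_1,\dots,a_{d-1})$, which can be done in at most $m^{d-1}$ ways. The sum over $a_d$ telescopes to $f_d(u_d^{(m-|a'|)})$. Expanding the other factors gives, in total, at most $(2m)^{d-1}$ terms $\pm\mathbf 1\{J(z,t)=j\}$. The dyadic levels of each $t$ sum to at most $m+d-1$, so $t\in\Gamma_m$. The points $t$ and the signs do not depend on $z$ or $j$.

A nonzero term with $|a|\ge m$ requires $V(z)\in R_a(u)$. This box lies in $R_b(u)$ for some $b\le a$ with $|b|=m$. Integrating (2) against $\mu-\nu$ and summing absolute values over $j$ therefore gives
$$\|p^\mu(u)-p^\nu(u)\|_1\le(2m)^{d-1}\delta+(2M)^d\big(w^\mu(u)+w^\nu(u)\big).$$

It remains to remove $w^\mu$. By (1), $\mathbf 1\{V(z_i)\in[t,t')\}=J(z_i,t)-J(z_i,t')$. So the probability that $V(Z_D)\in R_a(u)$ is a signed sum of $\sum_jj_1\cdots j_d\,p_j(t)$ over the $2^d$ corners $t$ of the box. When $|a|=m$, these corners lie in $\Gamma_m$. Hence $w^\mu\le w^\nu+(m+1)^{d-1}(2K)^d\delta$. ∎

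### 3.3 The design and its properties

Choose $\eta\in(0,1/4]$ and suppose that $S\le\eta N$. Let $m$ be the largest integer with $C_02^m\ell^{3d}\le\eta^2S$. For now, suppose that $m\ge1$.

**Step 1: Pilot.** Use the shifts of Lemma 2. Their number $n_0$ is at most $\eta^2S\ell^{1-2d}$. Give each to $r_0=\lfloor\eta N/n_0\rfloor$ respondents.

**Step 2: Synthetic population.** Consider the distributions on the finite lattice $\Delta2^{-m-d}\mathbb Z^P\cap[0,1)^P$. Choose one, $\nu$, that minimizes the largest $\|\cdot\|_1$ distance between its tables and the observed frequency tables, over all pilot shifts and all $D$. This is a linear program.

**Step 3: Main wave.** Draw $n=\lceil S/2\rceil$ independent shifts, and give each to $r=\lfloor(1-\eta)N/n\rfloor$ new respondents. With probability $1-\eta$, a shift is uniform on $[0,1)^P$. Otherwise, draw $\tilde Z$ from $\nu$ and independent levels $a_1,\dots,a_P$ uniformly from $\{0,\dots,m\}$. Then draw the shift uniformly from $\prod_iI_{a_i}(V(\tilde Z_i))$.

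The design uses at most $S$ schemes and $N$ respondents. It depends on neither $D$ nor $\psi$.

Let $U_s$ be the projection of the $s$th main-wave shift on $D$. Given the pilot, its density is
$$q(u)=1-\eta+\frac{\eta}{(m+1)^d}\sum_{a\in\{0,\dots,m\}^d}2^{|a|}\,\nu\big(V(Z_D)\in R_a(u)\big)\ \ge\ 1-\eta+\frac{\eta2^mw^\nu(u)}{(m+1)^d}.\tag{3}$$
Let $\bar p_s$ be the observed frequency table on $D$ under that shift. The estimator is
$$\hat\theta(\psi)=\int\psi(u)'p^\nu(u)\,du+\frac1n\sum_{s=1}^n\frac{\psi(U_s)'\big(\bar p_s-p^\nu(U_s)\big)}{q(U_s)}.\tag{4}$$
It corrects the value in the synthetic population by the weighted differences between real and synthetic answers. If $m<1$, omit the pilot, draw uniform shifts, and use (4) with $p^\nu=0$ and $q=1$.

**Proposition 1.** *Let Assumption 1 hold, and put $\tau^2=\eta/N+\eta^{-6}\ell^{8d}S^{-3}$. The following statements hold for every $D$ and every score with $|\psi|\le1$.*

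*(a) The estimator is unbiased, and*
$$\operatorname{Var}\hat\theta(\psi)\le\frac{\sigma^2(\psi)}N+C\tau^2 .$$

*(b) There is an event $\mathcal E$ of probability at least $1-(SP)^{-2}$, common to all $D$ and $\psi$, such that for all $x>0$,*
$$\Pr\big(\mathcal E\text{ and }|\hat\theta(\psi)-\theta(\psi)|>Cx(N^{-1/2}+\tau)\big)\le4e^{-x^2}.$$

*(c) Keep $d$, $M$, $\psi$ and the law of $Z_D$ fixed. Suppose that*
$$S/N\to0,\qquad S^3/(N\ell^{8d})\to\infty,\qquad\eta=\max\{S/N,\ (N\ell^{8d}/S^3)^{1/7}\}.\tag{5}$$
*Then $\sqrt N(\hat\theta(\psi)-\theta(\psi))\overset d\to\mathcal N(0,\sigma^2(\psi))$.*

*Proof.* We first find an event $\mathcal E$, determined by the pilot, on which
$$\frac{\|p(u)-p^\nu(u)\|_1}{q(u)}\le C\sqrt S\,\tau\qquad\text{for all }D\text{ and all }u\in[0,1)^d.\tag{6}$$

If $m<1$, the left side equals one. Also $S<2C_0\eta^{-2}\ell^{3d}$, so $S\tau^2$ is bounded below by a positive constant. Thus (6) always holds in this case.

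Now let $m\ge1$. The pilot tables have at most $SP^dM^d$ entries. By Hoeffding's inequality, with probability at least $1-(SP)^{-2}$ every table is within $\delta=C\sqrt{\ell/r_0}$ of its expectation in $\|\cdot\|_1$. Call this event $\mathcal E$.

Rounding $Z$ down to the lattice of Step 2 changes no pilot answer. So on $\mathcal E$ the minimum in Step 2 is at most $\delta$, and $\|p-p^\nu\|_1\le2\delta$ on $\Gamma_m$ for every $D$. Lemma 3 and (3) give
$$\frac{\|p(u)-p^\nu(u)\|_1}{q(u)}\le C\big(\ell^{d-1}\delta+\eta^{-1}\ell^d2^{-m}\big).$$
Since $r_0\ge\eta N/(2n_0)$, we have $\ell^{2d-2}\delta^2\le C\eta S/N$. By the maximality of $m$, we have $2^{-m}\le2C_0\ell^{3d}/(\eta^2S)$. These two bounds prove (6).

Next write $\hat\theta-\theta=\zeta_1+\zeta_2$, where
$$\zeta_1=\frac1n\sum_s\frac{\psi(U_s)'(\bar p_s-p(U_s))}{q(U_s)},\qquad\zeta_2=\frac1n\sum_s\frac{\psi(U_s)'(p-p^\nu)(U_s)}{q(U_s)}-\int\psi'(p-p^\nu)\,du .$$
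Given the pilot and the shifts, $\zeta_1$ is an average of $nr$ independent centred terms bounded by $3$. Given the pilot, $\zeta_2$ is an average of $n$ independent centred terms. Hence $\hat\theta$ is unbiased, and $\zeta_1$ and $\zeta_2$ are uncorrelated.

As $nr\ge(1-2\eta)N$, $q\ge1-\eta$ and $v\le1$,
$$\mathbb E\zeta_1^2=\frac1{nr}\,\mathbb E\int\frac{v(u)}{q(u)}\,du\le\frac{\sigma^2(\psi)+C\eta}{N}.$$
The left side of (6) never exceeds $3$. Therefore
$$\mathbb E\zeta_2^2\le n^{-1}\big(CS\tau^2+9(SP)^{-2}\big)\le C\tau^2 .$$
This proves (a). For (b), apply Hoeffding's inequality conditionally to $\zeta_1$, and on $\mathcal E$ to $\zeta_2$, using (6).

Under (5), $\eta\to0$ and $N\tau^2\le2\eta$, so $\sqrt N\zeta_2\to0$ in probability. The conditional variance of $\sqrt N\zeta_1$ is
$$\frac N{nr}\cdot\frac1n\sum_s\frac{v(U_s)}{q(U_s)^2}.$$
The first factor tends to one. Given the pilot, the second has mean $\int v/q$ and variance $O(1/n)$. Moreover, $\int|1/q-1|\le\frac43\int|q-1|\le3\eta$. The conditional variance thus tends to $\sigma^2(\psi)$ in probability. Since the terms are bounded, Lindeberg's theorem, applied conditionally, proves (c). ∎

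### 3.4 Some further remarks

**Standard errors.** Given the pilot, the summands in (4) are independent and identically distributed, and the conditional mean of $\hat\theta$ is $\theta$. Their sample variance divided by $n$ is therefore unbiased for $\operatorname{Var}\hat\theta$ whenever $n\ge2$.

**Differential privacy.** Before using any split sample, add independent Laplace noise of scale $2/\varepsilon$ to each of its $M^P$ counts. Each respondent enters only one table, so the entire release is $\varepsilon$-differentially private (Dwork et al., 2006).

Suppose that $P$ is fixed and $\varepsilon^2N\ge S\ell$. Since $r_0\ge N/S$, the added error in the pilot frequencies is $O(\ell/(\varepsilon r_0))=O(\delta)$, except with probability $O(S^{-2})$. So (6) still holds, outside an event of probability $O(S^{-2})$. The main-wave noise is centred and adds $O(S/(\varepsilon N)^2)$ to the variance in (a). This is $o(1/N)$ under (5), so $\varepsilon$ can be as small as $N^{-1/3+o(1)}$ at no first-order cost.

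**Separate shifts are necessary.** Suppose that two variables always share the same shift $u$. Let $\phi(x)=\sin(4\pi x/\Delta)$ on $[0,\Delta/2]$, and zero elsewhere. The densities $1\pm\frac12\phi(x)\phi(y-\Delta/2)$ have covariances of opposite sign. Their distribution functions differ only on $(0,\Delta/2)\times(\Delta/2,\Delta)$, which contains no point $(\Delta(k+u),\Delta(k'+u))$. With a common shift, no value of $S$ identifies even the sign of the covariance.

**The synthetic variable of Chan et al.** Our argument does not use their variable $Z^\dagger$, which is drawn uniformly within the reported interval. Take a value of $Z$ at least $\Delta$ from the ends of the support. As $S\to\infty$, the error of the interval midpoint becomes uniform on $[-\Delta/2,\Delta/2]$, and the redraw adds an independent error with the same law. Noise of variance $\Delta^2/6$ remains. For fixed $M$, the convergence of $Z^\dagger$ to $Z$ in distribution stated in their Proposition 1 therefore fails in general.

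## 4 Linear Models with Discretized Variables

We now show that the cube-root law cannot be improved, and that in the linear model it holds without logarithms. In this section, constants depend only on $P$ and $\lambda$ unless stated otherwise. We assume that $N$ and $S$ exceed a sufficiently large such constant.

The sequential lower bounds use the following observation.

**Lemma 4.** *Let $\mu$ be indexed by finitely many independent random signs. Suppose that the cell probabilities of each scheme depend only on a specified set of signs, which the scheme is said to touch. Run any sequential design. Given the seed, the answers and all signs touched by the schemes used, the remaining signs have their prior distribution.*

*Proof.* The seed and a sequence of answers determine the schemes used. Given the seed and the signs, the probability of that sequence is a product of cell probabilities of those schemes. It does not involve the untouched signs, so the claim follows from Bayes' rule. ∎

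### 4.1 The linear model

**Proposition 2.** *Uniformly in $N$, $S$ and $M\ge2$,*
$$\mathcal R_{\rm fix}(\mathcal L)\asymp\mathcal R_{\rm one}(\mathcal L)\asymp\frac1N+\frac1{(SM)^2},\qquad\mathcal R_{\rm two}(\mathcal L)\asymp\mathcal R_{\rm seq}(\mathcal L)\asymp\frac1N+\frac1{(SM)^3}.$$
*The lower bounds hold even if $X$ is observed exactly and $Y$ has a positive continuous conditional density.*

*Proof.* For the upper bounds we may assume $S\le N$, since otherwise we use only $N$ schemes.

**Step 1: Identification.** We use grouped regressors as instruments, in the manner of Wald (1940). Let $L=\lceil2P/\lambda\rceil$ and
$$W_l=\frac{\lfloor LX_l\rfloor}L=\frac1L\sum_{a=1}^{L-1}\mathbf 1\{X_l\ge a/L\}.$$
The entries of $\operatorname{Cov}(W,X)-\operatorname{Var}(X)$ are at most $1/L$ in absolute value. So the singular values of $\operatorname{Cov}(W,X)$ are at least $\lambda/2$. On $\mathcal L$ we have $\beta=\operatorname{Cov}(W,X)^{-1}\operatorname{Cov}(W,Y)$.

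It follows that $\beta$ is a Lipschitz function of a bounded number of quantities. These are the probabilities $\Pr(X_l\ge a/L)$ and the integrals
$$\int_0^1h(t)\,dt,\qquad h(t)=\Pr(Z_k\ge t,\ X_l\ge a/L),\qquad0\le a<L.$$
Extend this function to a Lipschitz function on the whole Euclidean space. It then suffices to estimate each quantity from its own fixed share of the schemes and respondents. Each probability needs one scheme and has mean squared error $O(1/N)$.

**Step 2: Estimating the integrals.** For each $h$, reserve $3T$ schemes with $r$ respondents each, where $T\asymp S$ and $Tr\asymp N$. One scheme reveals the events defining $h(t)$ for $K$ thresholds $t$. If $Z_k$ is $X_l$, the cutpoints are $\max(t,a/L)$. Put $n=KT$.

Use $T$ schemes to estimate $h_i=h(i/n)$, $0\le i<n$, by frequencies. The average of these frequencies has bias at most $1/n$, because $h$ is monotone. Its variance is at most $1/(Tr)$, because the thresholds of each scheme have total weight $1/T$. This proves the upper bound for fixed designs.

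For two waves, project the frequencies on the convex set $\{1\ge h_0\ge\dots\ge h_n=0\}$, which contains the true values. The result satisfies $\mathbb E\sum_i(\hat h_i-h_i)^2\le n/(4r)$. Put $w_i=h_{i-1}-h_i$ and $\hat w_i=\hat h_{i-1}-\hat h_i$. Then $\mathbb E\sum_i(\hat w_i-w_i)^2\le n/r$.

Divide $[(i-1)/n,i/n)$ into $n_i=1+\lfloor n\hat w_i\rfloor$ equal strata. Draw one threshold uniformly and independently in each stratum. There are at most $2n$ thresholds, so they fit in the remaining $2T$ schemes. Estimate $\int h$ by the sum of the new frequencies, weighted by the lengths of the strata.

This estimator is unbiased given the pilot. Given also the thresholds, its variance is at most $2/(Tr)$. The oscillations of $h$ over the strata of the $i$th interval sum to at most $w_i$. So the randomness of the thresholds contributes at most
$$\mathbb E\sum_i\frac{w_i^2}{(nn_i)^2}\le\frac2{n^2}\,\mathbb E\sum_i\Big(\frac1{n^2}+(w_i-\hat w_i)^2\Big)\le\frac2{n^3}+\frac2{nr}.$$
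Since $n\asymp SM$, this proves the upper bound for two waves.

**Step 3: Lower bounds.** Let $X_1$ take the values $1/4$ and $3/4$ with equal probability. Let $Y$ be uniform in the first group and have density $f$ in the second. Let any other regressors be uniform and independent of everything else. This distribution belongs to $\mathcal L$, and
$$\beta_1=2\int y\,(f(y)-1)\,dy .$$

The densities $f=1\pm cN^{-1/2}(2y-1)$, with $c$ small, cannot be reliably distinguished even from undiscretized data. Le Cam's two-point argument gives the term $1/N$.

Now divide $[0,1)$ into $n=2SK$ equal blocks. In any design, at least half of the blocks have no cutpoint of $Y$ in their interior.

For one-wave designs, choose a block uniformly at random, and then one of its two halves. Let $f=\frac12+\frac12\kappa$, where $\kappa$ is a continuous density supported on that half and symmetric about its centre. The schemes are independent of this choice, so with probability at least $1/2$ the block contains no interior cutpoint. The two halves then give the same distribution of answers, while their slopes differ by $1/(2n)$. The Bayes risk is at least $1/(32n^2)$.

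For sequential designs, let $f(y)=1-\frac12\xi_b\sin(2\pi ny)$ on block $b$, with independent uniform signs $\xi_b$. Then $\beta_1=\sum_b\xi_b/(2\pi n^2)$. A scheme touches $\xi_b$ only if it has a cutpoint inside block $b$. By Lemma 4, the Bayes risk is at least
$$\frac n2\cdot\frac1{(2\pi n^2)^2}=\frac1{8\pi^2n^3}.$$

The distribution of $X$ is the same throughout, so these arguments are unchanged if $X$ is added to the answers. ∎

*Remark 2*: The lower bounds concern a difference of two group means, such as a gender wage gap. The one-wave bound exploits heaping at an unknown value. The sequential bound needs only densities between $1/2$ and $3/2$. Known bounds on the smoothness of the density could reduce the number of schemes required.

### 4.2 The best linear predictor

Without the linear model, grouped regressors are no longer valid instruments, and we must estimate cross moments. A logarithmic cost is then unavoidable.

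**Proposition 3.** *Uniformly in $N$, $S$ and $M\ge2$,*
$$\mathcal R_{\rm fix}(\mathcal P)\asymp\frac1N+\frac1{(SM)^2}+\Big(\frac{\log S}{SM^2}\Big)^2 .$$
*With constants that also depend on $M$,*
$$\frac1N+\frac{\log S}{S^3}\ \lesssim\ \mathcal R_{\rm seq}(\mathcal P)\ \le\ \mathcal R_{\rm two}(\mathcal P)\ \lesssim\ \frac1N+\frac{\log^{16}S}{S^3}.$$

*Proof.* **Step 1: Upper bounds.** On $\mathcal P$, the slope is a Lipschitz function of the first and second moments. The two-wave bound follows from Lemma 1 and Proposition 1(a), with $d=2$, $\eta=1/4$ and $\min(S,\lfloor N/4\rfloor)$ schemes.

For fixed designs, assume $S\le N$ and treat each moment separately. The moments $\mathbb EZ_k$ and $\mathbb EZ_k^2$ are the integrals of $\Pr(Z_k\ge t)$ and $\Pr(Z_k\ge\sqrt t)$. The fixed design in the preceding proof applies to both.

For $\mathbb EZ_kZ_l$, take as shifts the planar Hammersley set of size $n\asymp S$, with $n$ a power of two. Each of its coordinates runs through $\{0,1/n,\dots,1-1/n\}$. The fraction of its points in any rectangle $[0,v_1]\times[0,v_2]$ is $v_1v_2+O(\log n/n)$ (Matoušek, 1999, Section 2.1). By (1), the average over these shifts of $\Delta^2J(z_k,u_1)J(z_l,u_2)$ differs from $z_kz_l$ by at most $2\Delta/n+C\Delta^2\log n/n$. This score lies in $[0,1]$, so with equal split samples its average has variance $O(1/N)$.

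**Step 2: A family of distributions.** Let $m$ be the smallest integer with $2^m\ge2SK^2$. For $0\le j\le m$, let $\mathcal D_j$ be the partition of the unit square into dyadic rectangles of width $2^{-j}$ and height $2^{j-m}$.

For an interval $I$, let $h_I$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere. For $R=I\times I'$, put $h_R(x,y)=h_I(x)h_{I'}(y)$. Then $\int xy\,h_R=|R|^2/16$. Set $\gamma=1/4$. For coefficients $|\xi_R|\le\gamma$, define the positive function
$$f_\xi=\prod_{j=0}^m(1+g_j),\qquad g_j=\sum_{R\in\mathcal D_j}\xi_Rh_R .$$

Suppose that rectangles from partitions $j_1<\dots<j_k$ have a nonempty intersection $Q$. On each axis their sides are strictly nested, so the factors for the longer sides are constant on the shortest one. The product of their functions $h_R$ is therefore $\pm h_Q$, and $|Q|=2^{-m-(j_k-j_1)}$.

Thus $f_\xi-1$ is a linear combination of functions $h_Q$, and $f_\xi$ is a density with uniform margins. Let it be the density of $(X_1,Y)$, with any other regressors independent and uniform. This distribution lies in $\mathcal P$, and $\beta_1(\xi)=12\int xy\,(f_\xi-1)$.

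Say that a scheme touches $R$ if one of its pairs of cutpoints for $(X_1,Y)$ lies in the interior of $R$. The integral of $h_Q$ over $[0,c)\times[0,c')$ is zero unless $(c,c')$ is interior to $Q$. Every term of $f_\xi$ that involves $\xi_R$ has $Q\subset R$. So the cell probabilities of a scheme depend only on the coefficients it touches.

A design touches at most $SK^2$ rectangles of each partition. At least $(m+1)2^{m-1}$ rectangles are therefore untouched.

**Step 3: Every coefficient moves the slope.** We claim that for all $\xi$ and $R$,
$$\frac{\partial\beta_1}{\partial\xi_R}\ge\frac{4^{-m}}6.\tag{7}$$
For $R\in\mathcal D_j$, the derivative is $12\sum_H\int xy\,h_R\prod_{i\in H}g_i$, summed over all $H\subset\{0,\dots,m\}\setminus\{j\}$.

Let $j-s$ and $j+s'$ be the smallest and largest elements of $H\cup\{j\}$. Then $h_R\prod_{i\in H}g_i$ is a combination of $2^{s+s'}$ functions $h_Q$ with $|Q|=2^{-s-s'}|R|$. Its coefficients are at most $\gamma^{|H|}$ in absolute value. The corresponding integral is thus at most $\gamma^{|H|}2^{-s-s'}|R|^2/16$ in absolute value.

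Summing separately over the indices below and above $j$ gives
$$\sum_H\gamma^{|H|}2^{-s-s'}\le\Big(1+\sum_{s\ge1}2^{-s}\gamma(1+\gamma)^{s-1}\Big)^2=\frac1{(1-\gamma)^2}=\frac{16}9 .$$
The empty set contributes $|R|^2/16$ to the sum of integrals. All other sets together contribute at most $7/9$ of that in absolute value. This proves (7).

**Step 4: Lower bounds.** For a fixed design, compare $\xi=0$ with the vector equal to $\gamma$ on untouched rectangles and $0$ elsewhere. The answers have the same distribution in both cases. By (7), the slopes differ by at least $(m+1)2^{-m}/48\gtrsim\log S/(SM^2)$.

For a sequential design, let the $\xi_R$ be independent and uniform on $\{-\gamma,\gamma\}$, and condition as in Lemma 4. The untouched variables $\xi_R/\gamma$ are then centred and orthonormal. Since $\beta_1$ is affine in each of them, (7) shows that its covariance with each is at least $\gamma4^{-m}/6$. By Bessel's inequality, the conditional variance of $\beta_1$, and hence the Bayes risk, is at least
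$$(m+1)2^{m-1}\Big(\frac{4^{-m}}{24}\Big)^2\gtrsim\frac{\log S}{(SM^2)^3}.$$
The remaining terms of both lower bounds follow from Proposition 2, since $\mathcal L\subset\mathcal P$. ∎

## 5 Nonlinear Models and Many Variables

Chan et al. leave the technical conditions for nonlinear models to future work. The release of Section 3 supports such models, and they may be chosen after the data have been collected. Suppose that the parameter solves $\Psi(b)=\mathbb Eg(Z_D,b)=0$, where $g$ has the same dimension as $b$. This covers the first-order conditions of nonlinear least squares and of smooth likelihoods.

**Assumption 2.**

2.a) The parameter set $\mathcal B$ is compact and convex. For every $B\subset D$, the function $\partial_Bg$ and its first two derivatives in $b$ are continuous on $[0,1]^d\times\mathcal B$.

2.b) The function $\Psi$ has a unique zero $\beta$ in $\mathcal B$. This zero is interior, and $G=\partial\Psi(\beta)/\partial b'$ is nonsingular.

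Let $\psi_b$ be the vector of scores that Lemma 1 assigns to $g(\cdot,b)$. Put $\hat\Psi(b)=\hat\theta(\psi_b)$, and let $\hat\beta$ minimize $\|\hat\Psi(b)\|^2$ over $\mathcal B$.

**Proposition 4.** *Keep $M$, $g$ and the law of $Z_D$ fixed. Under Assumptions 1 and 2 and condition (5),*
$$\sqrt N(\hat\beta-\beta)\overset d\to\mathcal N\big(0,\ G^{-1}\Sigma\,(G^{-1})'\big),\qquad\Sigma=\int\operatorname{Var}\psi_\beta(J(Z_D,u),u)\,du .$$
*The matrix $\Sigma$ is no larger than the covariance matrix of the same score when every respondent receives an independent uniform shift.*

*Proof.* By (4), $\hat\theta$ is linear in $\psi$ and satisfies $|\hat\theta(\psi)|\le4\sup|\psi|$. Hence $\hat\Psi$ and its derivative are Lipschitz in $b$, with a nonrandom constant. By Proposition 1(a), they converge in probability to $\Psi$ and its derivative at each $b$, and therefore uniformly. Assumption 2.b) then gives $\hat\beta\overset p\to\beta$.

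With probability tending to one, $\hat\beta$ is interior and the derivative of $\hat\Psi$ is nonsingular there. The first-order condition then forces $\hat\Psi(\hat\beta)=0$. A mean value expansion yields
$$\sqrt N(\hat\beta-\beta)=-(G+o_p(1))^{-1}\sqrt N\,\hat\Psi(\beta).$$
Proposition 1(c) and the Cramér–Wold device give the limit. The last claim is the law of total variance. ∎

Proposition 1 also allows $P$ to be much larger than $N$. Take $d=2$, $\eta=1/4$ and $N^{1/3}\ell^{16/3}\le S\le N/4$, so that $\tau^2\le C/N$. Apply part (b) with $x^2$ a large multiple of $\ell$, and take a union bound. With probability at least $1-2(SP)^{-2}$, all first and second moments of all $P$ variables are then estimated to within $C\sqrt{\ell/N}$, where $C$ depends only on $M$. When $P\ge N$, this is the usual order $\sqrt{\log P/N}$ for undiscretized data. The statement concerns the number of schemes only: the linear program of Section 3.3 has size exponential in $P$.

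## 6 Conclusion

With a fixed number of intervals, root-$N$ estimation of a linear model takes on the order of $N^{1/2}$ schemes if they are chosen in advance. It takes on the order of $N^{1/3}$ if a pilot is allowed, and no sequential design does better. Up to logarithms, the smaller number also supports all smooth models from one release. For fixed $P$, all but a vanishing fraction of respondents then share their record with $N^{2/3-o(1)}$ others.

The rates are exact in the linear model, and for the best linear predictor under fixed designs. For the best linear predictor under adaptive designs, we have shown that a logarithmic factor is necessary but have not determined its power. The logarithmic factors in Proposition 1 are large, so its tuning is meant for asymptotic analysis. The choice of tuning at practical sample sizes, and the case of unbounded support, remain open.
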